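# AN ANALYTIC PROBLEM OF LAGRANGE WHOSE MINIMIZER SATISFIES THE MULTIPLIER RULE ON NO INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules for differential or mixed constraints, whether they rest on a rank hypothesis or on Schwarzkopf's covering hypothesis, require bounds on the data that are summable in time. Existence theory does not supply such bounds. For regular unconstrained problems, Tonelli's theorem nonetheless gives the Euler equation on an open set of full measure. We show that this has no counterpart for nonlinear constraints. We construct a problem in eleven state variables whose unique minimizer is Lipschitz on no interval and satisfies the multiplier rule on no interval. The constraints are polynomial and of full rank, and the Lagrangian is real-analytic, uniformly convex in the control, and of quadratic growth. The same arc remains the minimizer under all uniformly $C^2$-small perturbations of the Lagrangian. In the positive direction, suppose that the Lagrangian, with the constraints incorporated, is nonnegative, lower semicontinuous, strictly convex in the velocity, and globally subanalytic (for example, semialgebraic). Then every minimizer of finite cost is analytic on a dense open set, with no growth condition or constraint qualification. For $C^1$ problems of this kind whose dynamics and equality constraints are affine in the control, a pointwise covering condition then yields Schwarzkopf's rule locally on a dense open set.

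**Key words.** optimal control, multiplier rule, mixed constraints, partial regularity, subanalytic sets

**AMS subject classifications.** 49K15, 49K21, 49N60

## 1. Introduction.

It is an old difficulty in the calculus of variations that the minimizers provided by existence theory need not be among the arcs for which necessary conditions are proved. The former are merely absolutely continuous, while the proofs of the latter require a Lipschitz bound in the state variable that is summable in time. When a constraint $\theta(t,x(t),x'(t))=0$ is imposed, most of the effort has gone into weakening a different hypothesis, that of maximal rank. It has been replaced by covering [19], by a bounded slope condition [3, 6], and, for an inequality constraint and bounded controls, by nothing at all [12]. Summability is retained in general statements such as those of [3, 6, 15].

Clarke, Ledyaev and de Pinho [4] brought this point into focus. Their extension of Schwarzkopf's rule assumes that both the Lipschitz constant of the dynamics and the velocities used in the covering are summable. They correct an earlier version of the rule by showing that the second requirement cannot be dropped. In their example the multiplier is $e^{1-t}/t$, so the rule fails at only one instant. One is led to ask whether, without summability, the multiplier rule at least holds *locally*, away from a small set of times.

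In the absence of constraints it does. For a smooth, coercive Lagrangian with positive definite Hessian in the velocity, Tonelli's theorem [22, 7] says that a minimizer is locally Lipschitz, and satisfies the Euler equation, on an open set of full measure. The exceptional set can be nonempty [1], and can be any closed null set [11]. A dense singular set can occur if the Lagrangian is only continuous [14]. Clarke and Vinter extended partial regularity to linear time-invariant dynamics [9]. For nonlinear dynamics, the results known to us impose growth conditions on the derivatives of the Lagrangian, which restore summability [3, 18].

This article answers the question. Theorem 3.1 exhibits a real-analytic problem, satisfying the hypotheses of rank, covering, convexity and quadratic growth, whose minimizer satisfies the multiplier rule on no interval. The failure is stable under perturbation of the Lagrangian. Theorem 4.1 and Corollary 4.4 show that the answer becomes positive, on a dense open set, for strictly convex problems whose data are subanalytic *including at infinite velocity*. The precise hypotheses are given in §4.

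The counterexample uses the device, which goes back to Manià [17], of penalizing high speeds away from a prescribed curve. The new ingredient is a curve that the constraints do not allow to be bypassed at moderate speed on any short interval. The positive result adapts Sussmann's method of repeated lifting to the cotangent bundle [20, 21], which was developed for bounded controls without mixed constraints. Unconstrained problems with polynomial Lagrangians were treated in [8].

We write $N^P_S$, $N^L_S$ and $N^C_S$ for the proximal, limiting and Clarke normal cones [5]. An *arc* is an absolutely continuous function. An *interval* is compact and has positive length. We denote Lebesgue measure by $|A|$, the closed ball by $B(x,r)$, and $\max(s,0)$ by $s_+$.

## 2. Preliminaries.

We are concerned with the problem

$$
(L)\quad\begin{cases}
\text{Minimize } \displaystyle\int_a^b L(t,x(t),u(t))\,dt\\
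\text{subject to}\\
\quad x'(t)=f(t,x(t),u(t)),\quad \theta(t,x(t),u(t))=0,\quad u(t)\in U\quad\text{a.e.}\\
\quad x(a),\ x(b)\ \text{prescribed.}
\end{cases}
$$

Here $x$ is an arc in $\mathbb R^n$ and $u$ is a summable function with values in $\mathbb R^m$. The *basic hypotheses* are these: $L$, $f$ and $\theta$ are $C^1$; $f$ and $\theta$ are affine in $u$; $L$ is convex in $u$; $U$ is closed and convex. The function $\theta$ has values in $\mathbb R^\kappa$ and may be absent. A *local minimizer* for $(L)$ is an admissible process $(x_*,u_*)$ of finite cost that is optimal among those with $x$ uniformly close to $x_*$.

Put $\mathcal H=\langle p,f\rangle-\lambda_0L-\langle\lambda,\theta\rangle$. We say that $(x_*,u_*)$ *satisfies the multiplier rule on the interval* $I$ if there exist $\lambda_0\ge0$, an arc $p$ on $I$, and a summable function $\lambda$ on $I$, with $\lambda_0+\|p\|_\infty>0$, such that for almost every $t\in I$ we have the **adjoint equation**

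$$
-p'(t)=\nabla_x\mathcal H(t,x_*(t),u_*(t),p(t),\lambda(t)) \tag{2.1}
$$

and the **extended Weierstrass condition**

$$
u_*(t)\ \text{ maximizes }\ \mathcal H(t,x_*(t),\cdot\,,p(t),\lambda(t))\ \text{ over } U. \tag{2.2}
$$

Two known results will be used in §4. The first is a special case of the main theorem of Clarke and de Pinho [6].

**THEOREM 2.1.** *Let $O\subset\mathbb R^n$ be open, and let $S$ be a relatively closed subset of $O\times\mathbb R^n$ whose sections $\{w:(x,w)\in S\}$ are convex. Suppose that, for some constant $C$,*

$$
(x,w)\in S,\ \ (\alpha,\beta)\in N^P_S(x,w)\ \Longrightarrow\ |\alpha|\le C(1+|w|)\,|\beta|. \tag{2.3}
$$

*Let $\ell$ be $C^1$ and $E$ closed. Let $x_*:[a,b]\to O$ minimize $\ell(x(a),x(b))$, locally in $W^{1,1}$, among the arcs satisfying $(x,x')\in S$ a.e. and $(x(a),x(b))\in E$. Then there exist an arc $p$ and $\lambda_0\ge0$ with $\lambda_0+\|p\|_\infty=1$ such that*

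$$
(p(a),-p(b))\in\lambda_0\nabla\ell(x_*(a),x_*(b))+N^L_E(x_*(a),x_*(b))
$$

*and, for almost every $t$,*

$$
(p'(t),p(t))\in N_S^C(x_*(t),x_*'(t)),\qquad
\langle p(t),x_*'(t)\rangle=\max\{\langle p(t),w\rangle:(x_*(t),w)\in S\}.
$$

To obtain this from the form recalled in [4, Theorem 2.1], write $x'=x_*'(t)+\rho(t)u$ with $\rho=1+|x_*'|$. These dynamics have the summable Lipschitz constant $\rho$, and (2.3) gives the bounded slope condition of radius $1$ with constant $2C$. The resulting Weierstrass condition of radius $1$ is global by convexity.

The second result is Schwarzkopf's rule. It is [4, Theorem 3.1], applied after introducing a cost variable $y$ with $y'=L+s$ and an additional control $s\ge0$.

**THEOREM 2.2.** *Under the basic hypotheses, let $(x_*,u_*)$ be a local minimizer for $(L)$. If $U$ is compact and, for some $\delta>0$, we have $\theta(t,x_*(t),U)\supset B(0,\delta)$ for all $t$, then $(x_*,u_*)$ satisfies the multiplier rule on $[a,b]$.*

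## 3. The main theorem.

We take $[a,b]=[0,1]$ and $U=\mathbb R$, with no function $\theta$. The state is $x=(x_0,(x_{ij}))\in\mathbb R^{11}$, and the dynamics are

$$
x_0'=u,\qquad x_{ij}'=t^i x_0^{\,j}\qquad(i\ge0,\ \ j\ge1,\ \ i+j\le4). \tag{3.1}
$$

Let $\mathcal G$ be the set of $C^1$ functions $g(t,x,u)$ on $\mathbb R^{13}$ such that $|g|\le1$, $|\nabla g|\le1$, and $\nabla g$ is Lipschitz with constant $1$.

**THEOREM 3.1.** *There exist a process $(x_*,u_*)$ of (3.1), a real-analytic function $L:\mathbb R^{13}\to\mathbb R$, and a constant $C$, with*

$$
u^2\le L(t,x,u)\le C(1+u^2),\qquad 2\le L_{uu}(t,x,u)\le C,
$$

*such that the following holds for every $g\in\mathcal G$, and in particular for $g=0$. For the problem $(L)$ with dynamics (3.1), Lagrangian $L+g$, and the boundary values of $x_*$:*

1. *$(x_*,u_*)$ is the unique global minimizer;*
2. *$u_*$ is essentially unbounded on every interval;*
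3. *$(x_*,u_*)$ satisfies the multiplier rule on no interval, even if (2.2) is weakened to $\mathcal H_u=0$.*

The variables $x_{ij}$ record moments of $x_0$. We say that two scalar arcs $\xi$ and $\eta$ *have the same moments on* $I$ if

$$
\int_I P(t,\xi(t))\,dt=\int_I P(t,\eta(t))\,dt\quad\text{for every polynomial } P \text{ of degree at most } 4.
$$

If two trajectories of (3.1) agree at both ends of $I$, then their first components have the same moments on $I$. The theorem rests on the following lemma.

**LEMMA 3.2.** *There exist $\xi\in W^{1,2}(0,1)$ and a constant $K_0>0$ with these properties.*

(a) *On every interval, $\xi'$ is essentially unbounded, and no nonzero polynomial in two variables vanishes on the graph of $\xi$.*

(b) *For every $M\ge0$ there exists $\delta>0$ such that, whenever $|I|\le\delta$ and the arc $\eta$ has the same moments as $\xi$ on $I$,*

$$
\min_{\sigma\in\mathbb R}\int_I(\xi'-\sigma)^2\,dt+|I|^2\ \le\ K_0\int_I(|\eta'|-M)_+^2\,dt. \tag{3.2}
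$$

*Proof.* In this proof $c$ and $C$ denote positive absolute constants, which may change from line to line.

**The function $\xi$.** Put $w_k=64^{-k}$ and $m_k=4^k$. Define

$$
D_1=\mathbb Z,\qquad D_{k+1}=D_k\cup(D_k+w_k)\cup(D_k-w_k)\cup2^{-k}\mathbb Z .
$$

By induction, $2^{1-k}\mathbb Z\subset D_k\subset w_{k-1}\mathbb Z$. We call the intervals $[d-w_k,d+w_k]$, $d\in D_k$, the *tents of generation $k$*, and their two halves *flanks*. Distinct tents of generation $k$ are at distance at least $62w_k$. Set

$$
h_k(t)=m_k\big(w_k-\operatorname{dist}(t,D_k)\big)_+,\qquad \xi_k=\sum_{1\le j<k}h_j,\qquad \xi=\sum_{j\ge1}h_j .
$$

The function $\xi_k$ is affine between consecutive points of $D_k$, and $|\xi_k'|<m_k/3$. Moreover,

$$
\text{every nonzero jump of }\xi_k'\text{ has absolute value at least } m_k/4. \tag{3.3}
$$

Indeed, $\xi_1=0$, and $\xi_k=\xi_{k-1}+h_{k-1}$ for $k\ge2$. The jump at an end of a tent of generation $k-1$ is $m_{k-1}$. The jump at its center has absolute value at least $2m_{k-1}-2m_{k-1}/3$. There are no other jumps.

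For an interval $I$, let $\nu_k(I)$ be the number of tents of generation $k$ that meet $I$. Among the tents of generation $k+1$ that meet $I$, at most two have their center outside $I$. At most $3\nu_k(I)+2^k|I|+1$ have their center in $I$. Hence

$$
N_k(I):=\nu_k(I)+2^k|I|+2
$$

satisfies $N_{k+1}(I)\le3N_k(I)$. Thus $h_{k+j}$ is nonzero on a subset of $I$ of measure at most $2(3/64)^jw_kN_k(I)$, and

$$
\|h_{k+j}'\|^2_{L^2(I)}\le2(3/4)^j\,m_k^2w_kN_k(I).
$$

Summing over $j\ge1$, we obtain

$$
|\{t\in I:\xi\ne\xi_{k+1}\}|\le\tfrac1{10}w_kN_k(I),\qquad
\int_I(\xi'-\xi_{k+1}')^2\,dt\le Cm_k^2w_kN_k(I). \tag{3.4}
$$

In particular, $\xi\in W^{1,2}(0,1)$.

If $F$ is a flank of generation $k$, then $N_k(F)\le4$ and $\xi_{k+1}$ is affine on $F$. Consequently:

$$
\begin{gathered}
\text{on a subset of } F \text{ of measure at least } w_k/2,\ \ \xi \text{ equals an affine function}\\
\text{whose slope has absolute value between } 2m_k/3 \text{ and } 4m_k/3.
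\end{gathered}\tag{3.5}
$$

Every interval contains flanks of all large generations, so $\xi'$ is essentially unbounded there. A polynomial vanishing on the graph over that interval vanishes on infinitely many distinct lines, and is therefore zero. This proves (a).

**The shape of $\xi$ on a short interval.** Let $|I|\le1/2$, so that $\nu_1(I)\le1$. Let $k\ge1$ be the first index for which $\nu_{k+1}(I)\ge2$, and write $m=m_k$, $w=w_k$.

Since $\nu_k(I)\le1$, the interval $I$ contains at most one point of $2^{1-k}\mathbb Z$. It follows that

$$
|I|\le4\cdot2^{-k},\qquad N_k(I)\le7,\qquad |I|^2\le16m^2w. \tag{3.6}
$$

On the other hand, $I$ contains the gap between two consecutive tents of generation $k+1$. Hence $|I|\ge62w_{k+1}$, so that $k\to\infty$ as $|I|\to0$. The ends of this gap belong to $D_{k+2}$, so $I$ also contains a flank of generation $k+2$.

On $I$, the function $\xi_{k+1}$ has at most four affine pieces. If $I$ meets the tent of generation $k$ centered at $d$, their slopes are among

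$$
\sigma_-,\qquad\sigma_-+m,\qquad\sigma_+-m,\qquad\sigma_+,
$$

where $\sigma_\pm$ are the one-sided slopes of $\xi_k$ at $d$. If $\sigma_-=\sigma_+$, the first and last pieces belong to the same affine function. In view of (3.3) and $|\sigma_\pm|<m/3$, any two of these affine functions either coincide or have slopes differing by at least $m/4$.

Let $\varphi_0$ be the affine function corresponding to a longest piece. Let $r$ be the greatest length of a piece on which $\xi_{k+1}$ is not identically $\varphi_0$, with $r=0$ if there is none. Put $e=3r+w$. By (3.4) and (3.6),

$$
|\{t\in I:\xi\ne\varphi_0\}|\le e,\qquad
\int_I(\xi'-\varphi_0')^2\,dt+|I|^2\le Cm^2e. \tag{3.7}
$$

We claim that also

$$
|I|\ge ce,\qquad \int_I(\xi-\varphi_0)^2\,dt\ge cm^2e^3,\qquad
\inf_{s\in\mathbb R}\int_I(\xi-s)^2\,dt\ge cm^2e^3. \tag{3.8}
$$

We use the elementary inequality

$$
\int_A\varphi^2\,dt\ge|\varphi'|^2|A|^3/12, \tag{3.9}
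$$

valid for affine $\varphi$ and measurable $A$.

Suppose first that $r\ge2w$, and let $\varphi_1\ne\varphi_0$ correspond to a piece of length $r$. By (3.4), each of the sets $\{\xi=\varphi_0\}$ and $\{\xi=\varphi_1\}$ has measure at least $r-w\ge e/7$ in $I$. The two slopes differ by at least $m/4$, so one of them has absolute value at least $m/8$. Now (3.8) follows from (3.9).

If $r<2w$, then $e<7w$. Apply (3.5) to a flank of generation $k+2$ contained in $I$. We find that $\xi$ equals an affine function $\varphi_1$ on a set of measure at least $ce$, where $|\varphi_1'|\ge32m/3$. Since $|\varphi_0'|\le4m/3$, we again obtain (3.8).

**Arcs with the same moments.** Let $\eta$ have the same moments as $\xi$ on $I$. We show that there is an interval $J\subset I$ such that

$$
|J|\ge ce,\qquad\int_J|\eta'|\,dt\ge cm|J|. \tag{3.10}
$$

Taking for $s$ the value of $\eta$ at an end of $I$, we see that

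$$
\inf_s\int_I(\xi-s)^2\,dt=\inf_s\int_I(\eta-s)^2\,dt\le|I|\Big(\int_I|\eta'|\,dt\Big)^2. \tag{3.11}
$$

If $e\ge|I|/4$, then (3.8) and (3.11) give (3.10) with $J=I$.

Suppose that $e<|I|/4$. Put

$$
Q=\int_I(\xi-\varphi_0)^2\,dt=\int_I(\eta-\varphi_0)^2\,dt,\qquad A=\max_I|\eta-\varphi_0|.
$$

By (3.7), the Cauchy–Schwarz inequality, and the equality of moments,

$$
Q^2\le e\int_I(\xi-\varphi_0)^4\,dt=e\int_I(\eta-\varphi_0)^4\,dt\le eA^2Q.
$$

Thus $Q\le eA^2$, and (3.8) yields $A\ge c_1me$ for an absolute constant $c_1>0$. Choose an interval $J\subset I$ of length $4e$ containing a point where $|\eta-\varphi_0|=A$. Since $Q\le eA^2$, it also contains a point where $|\eta-\varphi_0|\le A/2$. Hence

$$
\int_J|\eta'-\varphi_0'|\,dt\ge A/2\ge c_1m|J|/8.
$$

If $|\varphi_0'|\le c_1m/16$, this proves (3.10). Otherwise we use the fact that $\xi=\varphi_0$ on a set of measure at least $3|I|/4$. Then (3.9) and (3.11) give (3.10) with $I$ in place of $J$.

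Finally, given $M$, choose $\delta\le1/2$ so small that $|I|\le\delta$ forces $cm\ge2M$, where $c$ is the constant in (3.10). Jensen's inequality on $J$ gives

$$
\int_I(|\eta'|-M)_+^2\,dt\ge|J|(cm/2)^2\ge c^3m^2e/4.
$$

Together with (3.7), this proves (3.2), with $K_0$ independent of $M$. □

*Proof of Theorem 3.1.* Let $u_*=\xi'$, and let $x_*$ be the trajectory of (3.1) whose first component is $\xi$ and whose other components vanish at $0$. Assertion 2 follows from Lemma 3.2(a).

Let $X$ be the set of trajectories that have the boundary values of $x_*$ and satisfy

$$
\int_0^1u^2\,dt\le\int_0^1u_*^2\,dt+2.
$$

The set $X$ is compact in the uniform norm, and convergence in $X$ implies weak $L^2$ convergence of the controls. The set $\mathcal G$ is convex, and it is compact for locally uniform convergence. For an interval $I$, define

$$
\Delta_I(x,g)=\int_I\big\{u^2+g(t,x,u)-u_*^2-g(t,x_*,u_*)\big\}\,dt,\qquad\Delta=\Delta_{[0,1]}.
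$$

For any continuous $\chi\ge0$ and any $M\ge0$, the functional

$$
(x,g)\mapsto\Delta_I(x,g)+\int_I\chi(t,x)(|u|-M)_+^2\,dt \tag{3.12}
$$

is lower semicontinuous on $X\times\mathcal G$. To see this, let $(x_l,g_l)\to(x,g)$. Replacing $x_l$ and $g_l$ by their limits, while keeping $u_l$, changes the value by $o(1)$, because the $u_l$ are bounded in $L^2$ and $|g_l|\le1$. The resulting integrand is convex in $u$, so its integral is weakly lower semicontinuous.

**What a competitor can gain.** Let $x\in X$ agree with $x_*$ at both ends of $I=[\alpha,\beta]$. We claim that

$$
\Delta_I(x,g)\ge-K_1\Big(\int_I(u_*-\sigma)^2\,dt+|I|^2\Big)\qquad(\sigma\in\mathbb R,\ g\in\mathcal G), \tag{3.13}
$$

where $K_1>0$ depends only on $x_*$.

Put $s=\|u-u_*\|_{L^2(I)}$. Since $X$ is uniformly bounded, (3.1) gives $|x-x_*|\le Cs$ on $I$. The function $u\mapsto u^2/2+g(t,x_*,u)$ is convex. Hence

$$
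\Delta_I(x,g)\ge\int_I\zeta\,(u-u_*)\,dt+\tfrac12s^2-C|I|s,\qquad\zeta:=2u_*+g_u(t,x_*,u_*).
$$

As $\int_I(u-u_*)\,dt=0$, we may subtract from $\zeta$ the constant $\zeta_0=2\sigma+g_u(\alpha,x_*(\alpha),\sigma)$. The arc $x_*$ is Hölder continuous with exponent $1/2$, so

$$
|\zeta-\zeta_0|\le3|u_*-\sigma|+C|I|^{1/2}.
$$

We obtain

$$
\Delta_I(x,g)\ge\tfrac12s^2-Cs\big(\|u_*-\sigma\|_{L^2(I)}+|I|\big),
$$

and (3.13) follows on minimizing over $s$.

**A discontinuous penalty.** Set $K=2K_0K_1$. We claim that for each $M\ge0$ there is $\rho(M)>0$ such that

$$
\Delta(x,g)+K\int_{\{x\ne x_*\}}(|u|-M)_+^2\,dt>0 \tag{3.14}
$$

whenever $g\in\mathcal G$, $x\in X$, and $0<\|x-x_*\|_\infty\le\rho(M)$.

We have $u=u_*$ a.e. on $\{x=x_*\}$. The left side of (3.14) is therefore the sum of the terms

$$
\Delta_I(x,g)+K\int_I(|u|-M)_+^2\,dt, \tag{3.15}
$$

where $I$ runs over the closures of the components of $\{x\ne x_*\}$. Let $\delta$ correspond to $M$ in Lemma 3.2(b). If $|I|\le\delta$, then (3.2) and (3.13) show that (3.15) is at least $K_1|I|^2>0$.

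It remains to see that (3.15) is positive for all $g$ and all intervals with $|I|\ge\delta$, provided that $x$ is close to $x_*$. If not, it is nonpositive along a sequence $x_l\to x_*$, $g_l\to g$, $I_l\to I$, where $|I|\ge\delta$. The integrand in (3.15) is bounded below by the summable function $-u_*^2-2$. Applying the semicontinuity of (3.12) on intervals that exhaust the interior of $I$, we get

$$
K\int_I(|u_*|-M)_+^2\,dt\le0.
$$

This contradicts Lemma 3.2(a), and proves (3.14).

**A smooth penalty.** Choose numbers $\rho_k$ decreasing to $0$ with $0<\rho_k\le\rho(k)$. The compact sets

$$
X_0=\{x\in X:\|x-x_*\|_\infty\ge\rho_1\},\qquad
X_k=\{x\in X:\rho_{k+1}\le\|x-x_*\|_\infty\le\rho_k\}\quad(k\ge1)
$$

cover $X\setminus\{x_*\}$. Let $\Gamma$ be the graph of $x_*$. Take a nondecreasing sequence of $C^\infty$ functions $\omega_j:\mathbb R^{12}\to[0,1]$, each vanishing near $\Gamma$, that converges to $1$ off $\Gamma$.

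For $k\ge1$, consider on $X_k\times\mathcal G$ the functionals

$$
\Delta(x,g)+K\int_0^1\omega_j(t,x)(|u|-k)_+^2\,dt.
$$

They are lower semicontinuous, and as $j\to\infty$ they increase to the positive quantity (3.14) with $M=k$. By compactness they are everywhere positive once $j\ge j(k)$. We take $j(k)$ increasing, and put $\chi_k=\omega_{j(k)}$ and $\chi_0=0$.

In the same way, there is a function $\omega=\omega_j$ for which $\int_0^1\omega(t,x)\,dt$ is bounded away from zero on $X_0$. Since $\Delta$ is bounded below, there is $B>0$ such that $\Delta+B\int_0^1\omega\,dt>0$ on $X_0\times\mathcal G$.

Choose $C^\infty$ functions $\psi_k$ on $\mathbb R$ with $\psi_k(0)=\psi_k'(0)=0$ and $0\le\psi_k''\le2$, such that $\psi_k''=0$ for $|u|\le k-1$ and $\psi_k''=2$ for $|u|\ge k$. Then $(|u|-k)_+^2\le\psi_k(u)\le u^2$. Define

$$
W(t,x,u)=B\,\omega(t,x)+K\sum_{k\ge1}\big(\chi_k(t,x)-\chi_{k-1}(t,x)\big)\psi_k(u).
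$$

For bounded $u$ the sum is finite, so $W$ is $C^\infty$. It vanishes on $\Gamma\times\mathbb R$. The coefficients $\chi_k-\chi_{k-1}$ are nonnegative and have sum at most $1$. Therefore

$$
B\omega\le W\le B+Ku^2,\qquad0\le W_{uu}\le2K,\qquad W\ge K\chi_k\,(|u|-k)_+^2\quad(k\ge1).
$$

Put $L_0=u^2+W$. By the choice of $\chi_k$ and $B$, every $x\in X\setminus\{x_*\}$ costs strictly more than $x_*$ for the Lagrangian $L_0+g$, whatever $g\in\mathcal G$. The same is true of admissible trajectories outside $X$, because $W\ge0$ and $|g|\le1$.

**An analytic Lagrangian.** By Whitney's approximation theorem [24], a $C^2$ function on Euclidean space can be approximated uniformly, together with its derivatives of orders one and two, by real-analytic functions. Hence there is $g_1\in\mathcal G$ such that

$$
L=2L_0+g_1+1
$$

is real-analytic. This function satisfies the stated bounds. For $g\in\mathcal G$ we have $L+g=2\{L_0+(g_1+g)/2\}+1$, and $(g_1+g)/2\in\mathcal G$. Assertion 1 follows.

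**Absence of multipliers.** Suppose that $(\lambda_0,p)$ satisfies (2.1) and $\mathcal H_u=0$ on an interval $I$. Then

$$
p_0=\lambda_0(L+g)_u(t,x_*,u_*)\quad\text{a.e. on } I.
$$

Uniform convexity gives $|(L+g)_u(t,x_*,u_*)|\ge|u_*|-C$. If $\lambda_0>0$, it follows that $u_*$ is essentially bounded on $I$, which is false. Hence $\lambda_0=0$ and $p_0\equiv0$. Now (2.1) says that the $p_{ij}$ are constant and that

$$
\sum_{i,j}j\,p_{ij}\,t^i\,\xi(t)^{j-1}=0\quad\text{on } I.
$$

By Lemma 3.2(a), all the $p_{ij}$ vanish. Thus $(\lambda_0,p)=0$, which proves assertion 3. □

**Remark on rank and covering.** The example is a classical problem of Lagrange. Take $v=x'$ as the control, with constraints $\theta_{ij}=v_{ij}-t^ix_0^{\,j}=0$ and Lagrangian $L(t,x,v_0)+|\theta|^2$, which is strictly convex and coercive in $v$. The matrix $D_v\theta$ is constant and has maximal rank, and $\theta(t,x,\cdot)$ is affine and onto. Stationarity in $v_{ij}$ gives $\lambda_{ij}=p_{ij}$, so the multiplier rule is the one just refuted. In particular, admitting merely measurable multipliers $\lambda$, which repairs the example in [4], does not help here.

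**Remark on the Lavrentiev phenomenon.** There is none in this example. The last step of the proof shows that the endpoint map of (3.1), which is $C^1$ on $L^2$, has a surjective derivative at $u_*$. By the implicit function theorem, the truncations of $u_*$ can be corrected in eleven fixed bounded directions so as to meet the boundary conditions. The corrected controls converge to $u_*$ in $L^2$, and their costs converge to the minimum because $L$ has quadratic growth.

## 4. Tame problems.

We call a set or function *definable* if it is globally subanalytic, that is, if it (or its graph) is subanalytic in the projective compactification of the ambient space. Semialgebraic sets are definable. So are functions that are polynomial in $v$ with coefficients analytic in $(t,x)$, when $(t,x)$ is restricted to a compact box.

We consider the minimization of

$$
\int_a^b\Lambda(t,x(t),x'(t))\,dt
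$$

with fixed endpoints. Mixed and pure state constraints are incorporated by allowing the value $+\infty$.

**Hypotheses for Theorem 4.1.**

**[H1]** The function $\Lambda:[a,b]\times\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is lower semicontinuous.

**[H2]** For every $R$, the restriction of $\Lambda$ to $[a,b]\times B(0,R)\times\mathbb R^n$ has a definable epigraph.

**[H3]** For every $(t,x)$, the function $\Lambda(t,x,\cdot)$ is convex, and strictly convex on its effective domain.

**THEOREM 4.1.** *Under [H1]–[H3], every $W^{1,1}$ local minimizer of finite cost is real-analytic on a dense open subset of $[a,b]$.*

We use the following standard facts [13].

- Sets described by first-order formulas from definable data are definable, and definable families of nonempty sets have definable selections.
- Given finitely many definable sets and maps, the ambient space has a finite cylindrical decomposition into cells, compatible with the sets, on each of which the maps are analytic. A cell is a connected analytic submanifold. Projection onto its free coordinates is an analytic diffeomorphism onto an open cell, and the first coordinate is free unless it is constant on the cell.
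- A definable function on $(0,1)$ is $O(\varepsilon^{-l})$ as $\varepsilon\downarrow0$, for some $l$.
- A definable set has a finite definable Whitney stratification of any prescribed finite order of smoothness.

A continuous curve is *generic in a cell* $\Sigma$ if it lies in $\Sigma$ and none of its subarcs lies in a definable set of smaller dimension. Here a subarc is a restriction to an interval.

**LEMMA 4.2.** *Every continuous curve has a subarc that is generic in some cell. If $\gamma$ is generic in $\Sigma$, then:*

(a) *given a finite definable partition of $\Sigma$ and finitely many definable maps on $\Sigma$, some subarc of $\gamma$ is generic in a cell that is open in $\Sigma$, lies in one member of the partition, and on which the maps are analytic;*

(b) *an analytic function on a connected open subset of $\Sigma$ that vanishes on a subarc of $\gamma$ vanishes identically.*

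*Proof.* If finitely many cells cover a curve, then one of them contains a subarc. Indeed, their preimages are locally closed, one of these is somewhere dense, and such a set has interior. Apply this to a decomposition of a definable set of least dimension that contains a subarc; this proves the first assertion. The same observation proves (a), since the cell obtained must have the dimension of $\Sigma$.

For (b), work in a chart and take a small compact box centered at a point of the subarc. The zeros of the function in this box form a definable set containing a subarc. This set therefore has interior, and the identity theorem applies. □

Below, *shrinking* means passing to a subarc and a smaller cell as in (a). The next lemma says that the slope condition of Theorem 2.1 is automatic at most points. It is a version, for unbounded sections, of the generic regularity results in [23, 10].

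**LEMMA 4.3.** *Let $\Omega\subset\mathbb R^N$ be open and definable, and let $S\subset\Omega\times\mathbb R^m$ be definable and relatively closed. For $q\in\Omega$, let $k(q)\in[0,+\infty]$ be the infimum of the numbers $C\ge0$ such that*

$$
(q,w)\in S,\ \ (\alpha,\beta)\in N^P_S(q,w)\ \Longrightarrow\ |\alpha|\le C(1+|w|)|\beta|.
$$

*Then $k$ is definable, and $\{k=+\infty\}$ has empty interior.*

*Proof.* Definability is clear from the formula. Suppose that $k=+\infty$ on an open box. For $q$ in this box and $\varepsilon\in(0,1)$, select definably a point $(q,w(q,\varepsilon))\in S$ and a proximal normal $(\alpha,\beta)$ there such that

$$
|\alpha|=1,\qquad(1+|w|)|\beta|\le\varepsilon.
$$

In any cylindrical decomposition of the set of these $(q,\varepsilon)$, the lowest band over an open cell contains a product $V\times(0,\varepsilon_0)$, where $V$ is an open box. We may thus assume that $w$ is analytic on such a product.

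The graph of $w(\cdot,\varepsilon)$ lies in $S$, so $\alpha+(D_qw)^T\beta=0$. Therefore $\|D_qw\|\ge(1+|w|)/\varepsilon$. After reducing the product once more, there are fixed indices $i,j$ such that

$$
\Big|\frac{\partial w_j}{\partial q_i}\Big|\ge\frac{1+|w_j|}{Nm\,\varepsilon}\quad\text{on } V\times(0,\varepsilon_0).
$$

This derivative has constant sign. Take two points of $V$ that differ only in the $i$th coordinate, by $h>0$. The values of $\operatorname{arcsinh}w_j$ at these points differ by at least $h/(Nm\varepsilon)$. But both values are $O(\log(1/\varepsilon))$ by polynomial boundedness, a contradiction. □

*Proof of Theorem 4.1.* We make time the first coordinate of the state $q=(t,x)$. Local minimality passes to subintervals, so it suffices to prove the following statement for every $d\ge0$.

> $(A_d)$ Let $\Omega\subset\mathbb R^N$ be definable, and let $\Lambda:\Omega\times\mathbb R^N\to[0,+\infty]$ be definable and lower semicontinuous. Suppose that each $\Lambda(q,\cdot)$ is strictly convex on its effective domain, and that this domain is a convex subset of $\{v:v_1=1\}$ of dimension at most $d$. Let $q_*$ have finite cost and minimize $\int\Lambda(q,q')\,dt$, locally in $W^{1,1}$, among arcs in $\Omega$ with the same endpoints. Then $q_*$ is analytic on some interval.

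By Lemma 4.2 we may suppose that $q_*$ is generic in a cell contained in $\Omega$. The first coordinate of this cell is free. If $\psi$ is the inverse of its coordinate chart, the Lagrangian $\Lambda(\psi(q),D\psi(q)v)$ satisfies the same hypotheses. We may therefore assume that $\Omega$ is an open cell in which $q_*$ is generic.

If $d=0$, then $q_*'=V(q_*)$ a.e. for a definable map $V$. After shrinking, $V$ is analytic, and hence so is $q_*$.

Now let $d\ge1$ and assume $(A_{d-1})$. After shrinking, the dimension of $\operatorname{dom}\Lambda(q,\cdot)$ is constant, and we may suppose that it equals $d$. By definable selection and further shrinking, there are analytic vector fields $X_0,\dots,X_d$ on $\Omega$ whose values at each $q$ are affinely independent points of $\operatorname{dom}\Lambda(q,\cdot)$.

**The brackets of the $X_i$ span $\mathbb R^N$.** Let $l$ be the greatest rank on $\Omega$ of the Lie algebra that they generate. Apply Lemma 4.2(b) to a nonzero minor of order $l$. We find that the rank equals $l$ near some point of the curve. If $l<N$, the Frobenius theorem provides a nonconstant analytic function near that point which is annihilated by all the $X_i$. Since $q_*'$ lies a.e. in the span of the $X_i$, this function is constant on a subarc, contrary to Lemma 4.2(b). So, after shrinking, the brackets span $\mathbb R^N$ throughout $\Omega$.

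**A costate.** Let

$$
S=\{(q,v,r):q\in\Omega,\ r\ge\Lambda(q,v)\},\qquad w=(v,r),\qquad w_*=(q_*',\Lambda(q_*,q_*')).
$$

By Lemma 4.3 we may shrink so that $k$ is finite and continuous, and then so that it is bounded. Thus $S$ satisfies the slope bound in (2.3). Fix a sufficiently smooth definable Whitney stratification of $S$. By Sard's theorem, the critical values of the projections of the strata to $\Omega$ form a definable set of lower dimension. After shrinking, every stratum projects submersively to $\Omega$.

Let $[t_0,t_1]$ be the current interval. Apply Theorem 2.1 to the state $(q,y)$, the constraint $(q,q',y')\in S$, and the cost $y(t_1)-y(t_0)$. We prescribe $q(t_0)$ and all coordinates of $q(t_1)$ except the first, which is determined by $q_1'=1$. The costate has the form $(p,-\lambda_0)$, with $(p,\lambda_0)\ne0$ and $p_1(t_1)=0$. Define

$$
H(q,p)=\sup\{\langle p,v\rangle-\lambda_0r:(q,v,r)\in S\}.
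$$

The Weierstrass condition reads

$$
H(q_*,p)=\langle p,q_*'\rangle-\lambda_0\Lambda(q_*,q_*')\quad\text{a.e.} \tag{4.1}
$$

A proximal normal to $S$ is orthogonal to the stratum through its base point. By Whitney's condition (a), the same is true of limiting normals, and hence of Clarke normals; this is the projection formula of [2]. The Euler inclusion therefore gives, for almost every $t$,

$$
\langle p',\delta q\rangle+\langle p,\delta v\rangle-\lambda_0\,\delta r=0 \tag{4.2}
$$

for every vector $(\delta q,\delta v,\delta r)$ tangent to the stratum at $(q_*(t),w_*(t))$.

Suppose that $\lambda_0=0$ and that $p(t)$ is always a multiple of the first basis vector $e_1$. In (4.2) we have $\delta v_1=0$, while $\delta q$ is arbitrary. Hence $p'=0$, and $p_1(t_1)=0$ gives $p\equiv0$, which is impossible. Passing to a subinterval, we may therefore assume that

$$
\lambda_0>0,\qquad\text{or}\qquad p(t)\notin\mathbb Re_1\ \text{ for all } t. \tag{4.3}
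$$

**Lifting the minimizer.** By Lemma 4.2, we may suppose that $\gamma=(q_*,p)$ is generic in a cell $\Sigma\subset\Omega\times\mathbb R^N$. In view of (4.1), we may shrink so that $H$ is finite and analytic on $\Sigma$, and so that the projection $\pi(q,p)=q$ has constant rank on $\Sigma$. The set $\pi(\Sigma)$ contains a subarc of $q_*$, and so has dimension $N$. Thus $\pi|_\Sigma$ is a submersion.

Fix a time at which $\gamma$ is differentiable and (4.1), (4.2) hold. Let $(q(s),\tilde p(s))$ be a smooth curve in $\Sigma$ that passes through $\gamma(t)$ at $s=0$ with velocity $(\delta q,\delta p)$. Lift $q(s)$ to a $C^1$ curve $(q(s),v(s),r(s))$ in the stratum through $(q_*(t),w_*(t))$, starting at that point. The function

$$
H(q(s),\tilde p(s))-\langle\tilde p(s),v(s)\rangle+\lambda_0r(s)
$$

is nonnegative and vanishes at $s=0$. Its derivative there is zero, and (4.2) yields

$$
d(H|_\Sigma)(\delta q,\delta p)=\langle q_*',\delta p\rangle-\langle p',\delta q\rangle. \tag{4.4}
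$$

Taking $(\delta q,\delta p)=\gamma'(t)$, we see that $H\circ\gamma$ is a constant $h$. By Lemma 4.2(b), $H\equiv h$ on $\Sigma$.

Consider on $\Sigma$ the one-form $\sigma=\langle p,dq\rangle-h\,dq_1$, and the linear spaces

$$
\mathcal K(z)=\{Y\in T_z\Sigma:\ d\sigma(Y,Z)=0\ \text{ for all } Z\in T_z\Sigma\}.
$$

By (4.4), $\gamma'\in\mathcal K(\gamma)$ a.e. Moreover, $d\pi$ is injective on $\mathcal K(z)$: if $(0,s)\in\mathcal K(z)$, then $\langle s,\delta q\rangle=0$ for every $\delta q$, because $\pi|_\Sigma$ is a submersion.

For $z=(q,p)\in\Sigma$ and $Y=(v,s)$, define

$$
\tilde\Lambda(z,Y)=\begin{cases}
\Lambda(q,v)&\text{if } Y\in\mathcal K(z),\ \ \Lambda(q,v)<\infty,\ \ \langle p,v\rangle-\lambda_0\Lambda(q,v)\ge h,\\
+\infty&\text{otherwise.}
\end{cases}
$$

This function is definable. It is lower semicontinuous, since $\mathcal K$ has a closed graph over $\Sigma$. Its effective domain in $Y$ is convex, and it is strictly convex there because $d\pi$ is injective on $\mathcal K(z)$. The arc $\gamma$ has the same cost as $q_*$, and every competitor of finite cost projects to a competitor of equal cost. Hence $\gamma$ is a local minimizer for $\tilde\Lambda$.

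**The dimension drops.** After shrinking, $\operatorname{dom}\tilde\Lambda(z,\cdot)$ has a constant dimension $\tilde d\le d$. If $\lambda_0>0$, then $\tilde d=0$, because a strictly concave function has at most one maximizer.

Suppose that $\lambda_0=0$ and $\tilde d=d$. Since $H\equiv h$, the set $\operatorname{dom}\tilde\Lambda(z,\cdot)$ lies in the linear space $\mathcal K(z)\cap\ker\sigma$. Its projection has the same affine hull as $\operatorname{dom}\Lambda(q,\cdot)$. Therefore each $X_i$ has a unique lift $Y_i(z)\in\mathcal K(z)\cap\ker\sigma$. These lifts are definable, and hence analytic after shrinking.

By Cartan's formula, the Lie derivative of $\sigma$ along $Y_i$ vanishes. Consequently, $\sigma(Z)\equiv0$ implies $\sigma([Y_i,Z])\equiv0$, and $\sigma$ annihilates all iterated brackets of the $Y_i$. These project to the brackets of the $X_i$, which span $\mathbb R^N$. Hence $p=he_1$, contrary to (4.3).

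Thus $\tilde d\le d-1$ in both cases. By $(A_{d-1})$, the arc $\gamma$ is analytic on some interval, and so is $q_*$. □

We now return to $(L)$, and obtain Schwarzkopf's rule with no summable bound on the data.

**COROLLARY 4.4.** *In addition to the basic hypotheses, suppose that $L$ is nonnegative and strictly convex in $u$, that $U$ is definable, and that $L$, $f$, $\theta$ are definable on $[a,b]\times B(0,R)\times\mathbb R^m$ for every $R$. Let $(x_*,u_*)$ be a local minimizer for $(L)$. If $\theta$ is present, suppose that*

$$
0\in\operatorname{int}\theta(t,x_*(t),U)\quad\text{a.e.} \tag{4.5}
$$

*Then there is a dense open subset of $[a,b]$ on which $x_*$ and (a representative of) $u_*$ are analytic, and each point of which lies in the interior of an interval on which the multiplier rule holds.*

*Proof.* Adjoin a state $\zeta$ with $\zeta'=u$. Let $\Lambda(t,(x,\zeta),(v,u))$ equal $L(t,x,u)$ when $v=f(t,x,u)$, $\theta(t,x,u)=0$ and $u\in U$, and $+\infty$ otherwise. Then [H1]–[H3] hold, so $x_*$ and $u_*$ are analytic on a dense open set $O\subset(a,b)$.

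Let $\tau\in O$ be a time at which the inclusion (4.5) holds. There are finitely many points $u_i\in U$ such that $0$ is interior to the convex hull of the vectors $\theta(\tau,x_*(\tau),u_i)$. Choose $R$ greater than $|u_*(\tau)|$ and all the $|u_i|$. Since $\theta$ is continuous and affine in $u$, there exist $\delta>0$ and an interval $I\subset O$ centered at $\tau$ on which

$$
|u_*(t)|<R,\qquad\theta(t,x_*(t),U\cap B(0,R))\supset B(0,\delta).
$$

Apply Theorem 2.2 on $I$ with control set $U\cap B(0,R)$. The maximum condition extends to all of $U$, because $\mathcal H$ is concave in $u$ and $|u_*|<R$. The interiors of these intervals form the required dense open set. □

**Remark on [H2].** The problem of Theorem 3.1 satisfies [H1] and [H3], and its data are definable on every compact box in $(t,x,v)$. Thus Theorem 4.1 fails if definability is required only for bounded velocities, even when the Lagrangian is analytic, uniformly convex and of quadratic growth.

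**Remark on [H3].** Strict convexity cannot be omitted, since every arc is a minimizer when $\Lambda=0$.

**Remark on the exceptional set.** The open set in Theorem 4.1 need not have full measure. Identify $\mathbb R^2$ with $\mathbb C$, and let $\Lambda$ be $0$ on the closed semialgebraic set $v=z^2/|z|^{3/2}$ (with $v=0$ at $z=0$) and $+\infty$ elsewhere. Every solution of this differential equation is a minimizer. Each circle tangent to the real axis at $0$ is a trajectory, traversed in a time proportional to the square root of its diameter. Given a Cantor set of positive measure, let $z$ vanish on that set and describe one such circle in each gap. The resulting minimizer is analytic near no point of the Cantor set.

The constraint in this last example is not Lipschitz. We do not know whether, for polynomial data satisfying the hypotheses of Corollary 4.4, the multiplier rule holds locally on an open set of full measure. Nor do we know the least state dimension in which Theorem 3.1 is possible.
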